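\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Optimal recovery of Jordan chains near other eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how accurately a bounded Jordan chain of length $m$ can be recovered from a matrix known to within $\eps$, when the defective eigenvalue belongs to an isolated cluster containing $d$ other eigenvalues at distance at least $g$, with $1\le d<m$. The optimal worst-case error in the eigenvalue is $\eps/g^d$ for $\eps\ll g^{2d+1}$ and $\eps^{1/(2d+1)}$ for $\eps\gg g^{2d+1}$, with exponents independent of $m$. We also find the optimal error of every vector in the chain. For $n\times n$ matrices, a randomized algorithm attains these errors with $O(\log(n/\eps))$ exact linear solves and one small optimization problem. For $\eps\ll g^{m+d}$, methods that keep only the invariant subspace of the $m$ nearly degenerate eigenvalues square the condition number: their best eigenvalue error is $\eps/g^{2d}$. Finally, for uniformly nondegenerate matrix families and no lower bound on the gap, knowing the matrix derivative squares the optimal error if $d\le m-2$, whereas no number of derivatives helps if $d=m-1$.
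\end{abstract}

\section{Introduction}

In this paper, we find the limits on the accuracy of a computed Jordan chain when other eigenvalues lie close to the defective one. The question comes from the work of Hern\'andez, Pick, and Johnson~\cite{HPJ} on exceptional points (EPs), the parameter values $p_0$ at which a matrix family $A(p)$ acquires a Jordan block. For an $m\times m$ block of $A_0=A(p_0)$, one wants the eigenvalue and vectors in
\begin{align*}
A_0x_1&=\lambda_0x_1,\\
A_0x_k&=\lambda_0x_k+x_{k-1}\qquad(2\le k\le m),
\end{align*}
but has only a matrix $A_\eps$ with $\|A_\eps-A_0\|\le\eps$. For $m=2$, the algorithm of~\cite{HPJ} restricts $A_\eps$ to a two-dimensional invariant subspace and returns the chain with error $O(\eps)$. Its authors point out that this order is optimal, improve it to $O(\eps^2)$ when $dA/dp$ is available, and propose the same reduction for larger blocks.

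Those results concern a fixed $A_0$ and $\eps\to0$. Their constants deteriorate when other eigenvalues approach $\lambda_0$, as they do near an EP of higher order. We ask how much of this deterioration is unavoidable. Suppose that the chain is bounded and that $\lambda_0$ lies in an isolated cluster with $d$ \emph{neighbors} at distance at least $g$, where $1\le d<m$ (Sec.~\ref{sec:eig} gives the definitions). In Sec.~\ref{sec:chain}, we show that the smallest worst-case error in $\lambda_0$ is of order
\begin{equation}\label{eq:Lambda}
\Lambda(\eps,g)=\begin{cases}\eps/g^d,&\eps\le c\,g^{2d+1},\\[2pt]
\eps^{1/(2d+1)},&\eps\ge C g^{2d+1},\end{cases}
\end{equation}
for suitable constants $c$ and $C$. The smallest worst-case error in $x_k$ is of order $\Lambda+D_k$, where
\begin{equation}\label{eq:D}
D_k=\min\left\{1,\ \frac{\eps}{\max(g,\eps^{1/m})^{\,d+k-1}}\right\}.
\end{equation}
For instance, a block of any size with one neighbor at an unknown distance has an eigenvalue that can be recovered to order $\eps^{1/3}$ and no better, although the individual eigenvalues of $A_\eps$ may move by $\eps^{1/(m+1)}$. An algorithm based on linear solves attains these errors without knowing $g$ (Sec.~\ref{sec:impl}).

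We then measure the two ideas of~\cite{HPJ} against this standard. In Sec.~\ref{sec:reduce}, we prove that, for $\eps\ll g^{m+d}$, reducing to the $m$-dimensional invariant subspace raises the optimal eigenvalue error from $\eps/g^d$ to $\eps/g^{2d}$. The reduction discards information, so no treatment of the reduced matrix can repair the loss. In Sec.~\ref{sec:deriv}, we consider uniformly nondegenerate families and prove that $\ell$ derivatives replace $\eps$ by $\eps^{\ell+1}$ in~\eqref{eq:Lambda} when $d\le m-2$. When $d=m-1$, they give this gain if $\eps\ll g^{2d+1}$ and no gain at all if $\eps\gg g^{2d+1}$. A $2\times2$ block with one neighbor is of the second kind.

Earlier sensitivity theory for this problem is local. Kahan~\cite{Kahan} showed that multiple roots and eigenvalues have finite condition numbers under perturbations that preserve their multiplicity. The factor $g^{-d}$ in~\eqref{eq:Lambda} is what his first-order analysis of polynomials predicts. Lippert and Edelman~\cite{LE} studied the sensitivity of double eigenvalues, Mailybaev~\cite{Mailybaev} gave a Newton method for Jordan chains of matrix families, and Bella, Olshevsky, and Prasad~\cite{BOP} proved Lipschitz stability of Jordan bases when the Jordan structure is preserved. Closest to us is Zeng~\cite{Zeng}, who gave a condition number and a locally Lipschitz least-squares formulation for a defective eigenvalue. He also showed that this formulation can be accurate where the mean of the perturbed eigenvalues is not. Our bounds are uniform in the matrix, remain valid after the first-order theory breaks down, and are matched by lower bounds for all methods, or in Sec.~\ref{sec:reduce} for all methods that use the reduction.

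The exponent $2d+1$ has a counterpart in the recovery of $d+1$ point masses from noisy moments, both in super-resolution~\cite{BGY} and in mixture models~\cite{HK,WY}. We borrow the minimax formulation, and the idea of constructing hard instances by matching moments, from that literature. The analogy concerns the eigenvalue only: the term $D_k$ has a different source, and is present even when $\lambda_0$ is known exactly.

\section{Locating the eigenvalue}\label{sec:eig}

In this section, we set up the problem and prove the polynomial inequalities that control the eigenvalue. Fix $m\ge2$, $d\ge1$, $N=m+d$, and $K\ge2N$. Matrices are complex and of any order $n\ge N$, and $\|\cdot\|$ is the spectral norm. The constants in $O(\cdot)$, $\lesssim$, and $\asymp$, and the positive constants $c,c',C$, depend only on $m,d,K$. In particular, they do not depend on $n$, $\eps$, $g$, or $\|A_0\|$.

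Let $J_j$ be the upper triangular nilpotent Jordan block of order $j$, and let $J=J_m$. A matrix $X=(x_1,\dots,x_m)$ is \emph{normalized} if $\|x_1\|=1$ and $x_1^*x_k=0$ for $k\ge2$, as in~\cite{HPJ}. Any $Z=(z_1,\dots,z_m)$ with $z_1\ne0$ becomes normalized on multiplication from the right by
\begin{equation}\label{eq:T}
T=\|z_1\|\Bigl(\sum_{k=1}^m(z_1^*z_k)J^{k-1}\Bigr)^{-1}.
\end{equation}
This matrix commutes with $J$, and it is $O(1)$ if $\|Z\|\lesssim1\lesssim\|z_1\|$.

We shift and scale so that the cluster is the part of the spectrum in the unit disc. For $g\ge0$, let $\cC(g)$ be the set of triples $(A,\lambda,X)$ such that
\begin{itemize}
\item[(a)] $\|(z-A)^{-1}\|\le K$ for $|z|=1$, and $A$ has exactly $N$ eigenvalues in $|z|<1$;
\item[(b)] $AX=X(\lambda+J)$, where $|\lambda|\le\frac12$, $X$ is normalized, and $\|X\|\le K$;
\item[(c)] $\lambda$ has algebraic multiplicity $m$, and the other $d$ eigenvalues in the disc are at distance at least $g$ from $\lambda$.
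\end{itemize}
Let $P_A$ be the spectral projector of the cluster and $\chi_A$ its characteristic polynomial, which is monic of degree $N$. Contour integration gives $\|P_A\|,\|AP_A\|\le K$. On the ball of radius $1/(2K)$ about $A$, the resolvent on the unit circle is at most $2K$, so $P$ and $\chi$ are bounded holomorphic functions of the matrix. By Cauchy's estimates, their first two derivatives are $O(1)$ on the ball of half that radius.

We call a triple \emph{regular} if $\|(A-\lambda)v\|\ge\|v\|/K$ for all $v\in\range P_A$ orthogonal to $x_1$. This says that $\lambda$ is far from having a second independent eigenvector.

For a polynomial $f=\sum f_jt^j$, put $|f|_\rho=\max_{|t|=\rho}|f(t)|$ and $\|f\|=|f|_1$. For bounded degrees, scaling and compactness give
\[
|f|_\rho\asymp\max_j|f_j|\rho^j,\qquad |fh|_\rho\asymp|f|_\rho|h|_\rho,
\]
and a bounded translation of $t$ changes $\|f\|$ by a bounded factor. The next lemma says how close two polynomials with different $m$-fold roots can be. Part (i) is a finite form of Kahan's first-order estimate.

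\begin{lemma}\label{lem:poly}
There is a constant $c_0\in(0,\frac12]$ with the following property. Let $r,s$ be monic of degree $d$, let $|\lambda|,|\lambda'|\le\frac12$, and put
\[
\eta=|\lambda-\lambda'|,\qquad f=(t-\lambda)^mr-(t-\lambda')^ms.
\]
\begin{itemize}
\item[(i)] If the roots of $r$ are at distance at least $g$ from $\lambda$ and $\eta\le c_0g$, then $\|f\|\gtrsim\eta g^d$.
\item[(ii)] If $d<m$ and $r$ has at least $a\ge0$ roots in $|t-\lambda'|<c_0\eta$, then $\|f\|\gtrsim\eta^{2d+1-a}$.
\item[(iii)] If the hypothesis of (i) holds, or if $d\le m-2$, then $|f(\lambda')|\lesssim\eta\|f\|$.
\end{itemize}
\end{lemma}

Part (ii) rests on a degree count, which is the Wronskian argument behind the Mason--Stothers theorem~\cite{Stothers}.

\begin{lemma}\label{lem:wr}
Let $d<m$, and let $R,S$ be polynomials of degree at most $d$, not both zero. If $H=\tau^mR-(\tau-1)^mS$ has degree less than $m$, then $R,S,H$ are nonzero and
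\[
\deg H+\deg R\ \ge\ m-1+\ord_0R+\ord_1R+\ord_1S .
\]
\end{lemma}

\begin{proof}
Put $F=\tau^mR$ and $G=(\tau-1)^mS$. Neither is zero, because $\deg H<m$. They are not proportional, since $F$ would then be divisible by $\tau^m(\tau-1)^m$ while $\deg F<2m$. Hence $W=F'G-FG'=FH'-F'H$ is nonzero. The second expression has degree at most $m+\deg R+\deg H-1$. The first vanishes to order at least $m+\ord_0R-1$ at $0$ and at least $m+\ord_1R+\ord_1S-1$ at $1$. Comparing these counts proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
We may assume $\eta>0$ and translate so that $\lambda=0$. Then $\eta=|\lambda'|\le1$.

(i) The location of the roots gives $|r_j|\le\binom dj|r_0|g^{-j}$. Therefore
\[
\frac{f^{(m-1)}(\lambda')}{(m-1)!}=\sum_{j=0}^d\binom{m+j}{m-1}r_j\lambda'^{\,j+1}=m\lambda'r_0\,[1+O(\eta/g)].
\]
For small $c_0$, it follows that $\|f\|\gtrsim\eta|r_0|\ge\eta g^d$.

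(ii) Consider the linear map that sends a pair $(R,S)$ of polynomials of degree at most $d$ to the coefficients $H_j$ with $j\ge m-d-1+a$ and the values $R^{(i)}(1)$ with $i<a$. A nonzero element of its kernel would have $\deg H\le m-d-2+a<m$ and $\ord_1R\ge a$, contrary to Lemma~\ref{lem:wr}. So the map is injective, and hence bounded below. Apply it to $R(\tau)=r(\lambda'\tau)$ and $S(\tau)=s(\lambda'\tau)$, for which $H(\tau)=\lambda'^{-m}f(\lambda'\tau)$. We obtain
\[
\|R\|\lesssim\eta^{a-d-1}\|f\|+\max_{i<a}|R^{(i)}(1)|,
\]
where the last term is absent if $a=0$. Since $R$ has a monic factor of degree $a$ whose roots are within $c_0$ of $1$, that term is $O(c_0\|R\|)$. It can be absorbed if $c_0$ is small. As $\|R\|=|r|_\eta\ge\eta^d$, we conclude that
\begin{equation}\label{eq:strong}
\|f\|\gtrsim\eta^{d+1-a}|r|_\eta\ge\eta^{2d+1-a}.
\end{equation}

(iii) We have $|f(\lambda')|=\eta^m|r(\lambda')|$. Under the hypothesis of (i), this is $O(\eta^m|r_0|)=O(\eta^{m-1}\|f\|)$. If $d\le m-2$, then~\eqref{eq:strong} with $a=0$ shows that it is $O(\eta^{m-d-1}\|f\|)$. Both exponents are at least one.
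\end{proof}

\section{Recovering the Jordan chain}\label{sec:chain}

In this section, we find the optimal error for the eigenvalue and for each vector. A \emph{method} is an arbitrary rule that assigns estimates $\hat\lambda,\hat x_1,\dots,\hat x_m$ to $A_\eps$; it may depend on $m,d,K,\eps,g$. Its errors are $|\hat\lambda-\lambda_0|$ and $\min_{|\gamma|=1}\|\hat x_k-\gamma x_k\|$. Take the supremum of each error over $(A_0,\lambda_0,X_0)\in\cC(g)$ and $\|A_\eps-A_0\|\le\eps$, and then the infimum over methods. We call the results the \emph{optimal errors} $E_0$ and $E_k$, respectively.

\begin{theorem}\label{thm:main}
Let $1\le d<m$. There are constants $c,C$ such that, for $0<\eps\le c$ and $0\le g\le c$ in either range of~\eqref{eq:Lambda},
\[
E_0\asymp\Lambda(\eps,g),\qquad E_k\asymp\Lambda(\eps,g)+D_k\quad(1\le k\le m).
\]
If only regular triples are allowed, all these optimal errors are $\asymp\Lambda(\eps,g)$.
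\end{theorem}

In particular, when no gap is assumed ($g=0$), we have $E_0\asymp\eps^{1/(2d+1)}$ and
\[
E_k\asymp\eps^{\min\left\{\frac1{2d+1},\,\frac{m-d+1-k}{m}\right\}}\quad(k\le m-d),\qquad E_k\asymp1\quad(k>m-d).
\]
Thus each neighbor makes one more vector at the end of the chain unrecoverable. For $g>0$, the error $E_0$ rises from order $g^{d+1}$ to order $g$ while $\eps$ grows by only a constant factor near $g^{2d+1}$.

We prove the theorem in two steps. First, we bound the error of any bounded approximate chain with a small residual (Proposition~\ref{prop:res}). Then we construct three pairs of nearby matrices that attain the bounds (Examples~\ref{ex:local}--\ref{ex:vec}). The first step needs a lemma on division modulo $t^m$.

\begin{lemma}\label{lem:div}
Let $r$ be monic of degree $d$, with exactly $a$ roots in $|t|<\rho$, where $0<\rho\le1$. Let $y,b$ have degree less than $m$, with $\|y\|\lesssim1$, $\|b\|\lesssim\eps$, and $ry\equiv b\pmod{t^m}$. If $a=0$ or $\rho^{m+d-a}\lesssim\eps$, then $|y|_\rho\lesssim\eps\rho^{-d}$.
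\end{lemma}

\begin{proof}
Write $r=r_{\rm in}r_{\rm out}$, where $r_{\rm in}$ is monic and has the $a$ inner roots. For $j<m$, the $j$th Taylor coefficient of $1/r_{\rm out}$ is $O(\rho^{a-d-j})$. Hence $r_{\rm in}y=\tilde b+t^mw$, where $\tilde b$ is the truncation of $b/r_{\rm out}$ below degree $m$ and $|\tilde b|_\rho\lesssim\eps\rho^{a-d}$. The coefficients of $w$ are among those of $r_{\rm in}y$, so $\|w\|\lesssim1$, and $w=0$ if $a=0$. Under either hypothesis, $\rho^a|y|_\rho\lesssim|r_{\rm in}y|_\rho\lesssim\eps\rho^{a-d}$.
\end{proof}

\begin{proposition}\label{prop:res}
Let $d<m$, $0<\eps\le c$, $0\le g\le1$, and $(A,\lambda,X)\in\cC(g)$. Suppose that $|\lambda'|\le\frac12$, that $X'$ is normalized with $\|X'\|\lesssim1$, and that
\[
\Delta=AX'-X'(\lambda'+J)=O(\eps).
\]
Then $\eta=|\lambda-\lambda'|$ satisfies $\eta\lesssim\eps^{1/(2d+1)}$, and $\eta\lesssim\eps/g^d$ if $\eps\le cg^{2d+1}$. Moreover, there is a phase $\gamma$ such that $\|x_k'-\gamma x_k\|\lesssim\eta+D_k$ for all $k$. If the triple is regular, $D_k$ can be replaced by $\eps$.
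\end{proposition}

\begin{proof}
\emph{Restriction to the cluster.} Integrating the identity
\[
X'(z-\lambda'-J)^{-1}=(z-A)^{-1}X'-(z-A)^{-1}\Delta(z-\lambda'-J)^{-1}
\]
over the unit circle shows that $Z=P_AX'$ equals $X'+O(\eps)$. Also $AZ-Z(\lambda'+J)=P_A\Delta=O(\eps)$. From now on we work in the $N$-dimensional space $\range P_A$, where $A$ has norm at most $K$.

For $0\le j<m$, we have $(A-\lambda')^jZ=ZJ^j+O(\eps)$. So every unit vector $u$ satisfies
\[
\|u_{j+1}z_1+\dots+u_mz_{m-j}\|=\|ZJ^ju\|\lesssim\|Zu\|+\eps .
\]
Taking $j=m-1,\dots,0$ in turn and using $\|z_1\|\ge\frac12$, we bound every entry of $u$ by $O(\|Zu\|+\eps)$. Hence $\sigma_{\min}(Z)\gtrsim1$. In the same way, $\sigma_{\min}(X)\gtrsim1$.

\emph{The eigenvalue.} Let $Z^+$ be the pseudoinverse. The operator $A-P_A\Delta Z^+$ is within $O(\eps)$ of $A$ and has the exact chain $Z$. Its characteristic polynomial therefore has the form $(t-\lambda')^ms$ and is within $O(\eps)$ of $\chi_A=(t-\lambda)^mr$. Lemma~\ref{lem:poly}(ii) with $a=0$ gives $\eta\lesssim\eps^{1/(2d+1)}$. If $\eps\le cg^{2d+1}$, this implies $\eta\le c_0g$, and Lemma~\ref{lem:poly}(i) gives $\eta\lesssim\eps/g^d$.

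\emph{The distance to the span of the chain.} Let $V$ be an orthonormal basis for the orthogonal complement of $\range X$ in $\range P_A$. Put $Y=V^*Z$ and $B=V^*AV$. Since $\range X$ is invariant, $B$ has characteristic polynomial $r$, and $(B-\lambda')Y=YJ+O(\eps)$. The Cayley--Hamilton theorem then gives $Yr(\lambda'+J)=O(\eps)$. Identify a row $(y_1,\dots,y_m)$ of $Y$ with $y(t)=\sum y_kt^{k-1}$. The last relation becomes
\[
r(\lambda'+t)\,y(t)\equiv b(t)\pmod{t^m},\qquad\|b\|\lesssim\eps .
\]
Lemma~\ref{lem:div} yields $|y_k|\lesssim\eps/\rho^{d+k-1}$ for every radius $\rho$ that meets its hypothesis. The radius $\rho=\eps^{1/m}$ always does. If $g>0$, so does some radius $\rho\gtrsim g$:
\begin{itemize}
\item If $\eta\le g/2$, take $\rho=g/2$. Then $a=0$.
\item If $\eta>g/2$, take $\rho=c_0\eta$. Since $m\ge d+1$, Lemma~\ref{lem:poly}(ii) gives $\rho^{m+d-a}\le\eta^{2d+1-a}\lesssim\eps$.
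\end{itemize}
Together with $\|Y\|\lesssim1$, these bounds give $\dist(z_k,\range X)\lesssim D_k$.

\emph{The vectors.} Put $\cV=\range X$ and $\omega_k=\eta+D_k$. In the regular case, put instead $\cV=\range P_A$ and $\omega_k=\eta+\eps$. In both cases $\eps\le\omega_1\le\dots\le\omega_m$, and
\begin{equation}\label{eq:coercive}
\|v-x_1x_1^*v\|\lesssim\|(A-\lambda)v\|\qquad(v\in\cV).
\end{equation}
In the first case this follows from $\sigma_{\min}(X)\gtrsim1$, and in the second it is the definition of regularity. Let $v_k$ be the orthogonal projection of $z_k$ onto $\cV$. With $x'_0=0$,
\[
v_k=x_k'+O(\omega_k),\qquad(A-\lambda)v_k=x_{k-1}'+O(\omega_k).
\]
By~\eqref{eq:coercive}, the unit vector $x_1'$ is within $O(\omega_1)$ of a multiple of $x_1$. So $x_1'=\gamma x_1+O(\omega_1)$ with $|\gamma|=1$. For $k\ge2$, let $v=v_k-\gamma x_k$. By induction, $(A-\lambda)v=O(\omega_k)$. Also $x_1^*v=O(\omega_k)$, because $x_1^*x_k=x_1'^*x_k'=0$. Now~\eqref{eq:coercive} gives $v=O(\omega_k)$.
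\end{proof}

For the lower bounds, we use companion matrices $\Phi(\chi)=J_N-e_N(\chi_0,\dots,\chi_{N-1})$ of monic polynomials $\chi$. All our examples are brought to order $n$ by a direct sum with $2I$. Suppose that all roots of $\chi$ are sufficiently small and that $\lambda$ is a root of multiplicity $m$. Then $\Phi(\chi)$ is close to $J_N$, whose resolvent on the unit circle is at most $N$, so (a) holds. With $v(t)=(1,t,\dots,t^{N-1})^T$, the vectors $v^{(k-1)}(\lambda)/(k-1)!$ form a chain. After normalization, with $e_0=0$,
\begin{equation}\label{eq:comp}
x_k=e_k+k\lambda e_{k+1}-\bar\lambda e_{k-1}+O(|\lambda|^2).
\end{equation}
The triple satisfies (b) and is regular. By the $(k+1)$st entry in~\eqref{eq:comp}, the $k$th vectors for $m$-fold roots $0$ and $\eta$ are at distance $\gtrsim\eta$, whatever their phases.

\begin{example}[moving the root]\label{ex:local}
Let $\chi=t^m(t^d-(2g)^d)$ and $0<\eta\le cg$. Obtain $\tilde\chi$ from $\chi$ by subtracting its Taylor polynomial of degree $m-1$ at $\eta$. Since $\chi^{(j)}(\eta)=O(\eta^{m-j}g^d)$ for $j<m$, we have $\|\chi-\tilde\chi\|\lesssim\eta g^d$. The polynomial $g^{-N}\tilde\chi(g\tau)$ depends only on $\eta/g$ and tends to $\tau^m(\tau^d-2^d)$ as $\eta/g\to0$. Hence $\Phi(\chi)$ and $\Phi(\tilde\chi)$ give regular triples in $\cC(g)$, with eigenvalues $0$ and $\eta$.
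\end{example}

\begin{example}[a Pad\'e pair]\label{ex:pade}
Let $d<m$. In the notation of Lemma~\ref{lem:wr}, the requirement $\deg H\le m-d-1$ imposes $2d+1$ linear conditions on the $2d+2$ coefficients of $(R,S)$. Fix a nonzero solution. The lemma forces $\deg R=d$, $R(0)\ne0$, and $S(1)\ne0$. Scale so that $R$, and hence $S$, is monic, and put
\[
\chi=t^m\eta^dR(t/\eta),\qquad\tilde\chi=(t-\eta)^m\eta^dS(t/\eta).
\]
Then $\chi-\tilde\chi=\eta^NH(t/\eta)$ has norm $O(\eta^{2d+1})$. In each polynomial, the remaining roots are at distance $\asymp\eta$ from the $m$-fold root. For small $\eta>0$ and $g\le c'\eta$, the companion matrices give regular triples in $\cC(g)$, with eigenvalues $0$ and $\eta$. The case $m=2$, $d=1$ is the identity
\[
t^2\bigl(t-\tfrac32\eta\bigr)+\tfrac12\eta^3=(t-\eta)^2\bigl(t+\tfrac12\eta\bigr).
\]
\end{example}

\begin{example}[moving the vectors]\label{ex:vec}
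Fix $k$, and put
\[
M=\max(m,d+k-1),\quad\rho=\max(g,\eps^{1/m}),\quad\zeta=e^{2\pi i/M},\quad\sigma=c'\min(1,\eps/\rho^M).
\]
Let $B$ be the $d\times d$ companion matrix with the distinct eigenvalues $\rho,\rho\zeta,\dots,\rho\zeta^{d-1}$, so that $B^M=\rho^MI$. Define
\[
A=\begin{pmatrix}J&0\\0&B\end{pmatrix},\qquad
\tilde A=\begin{pmatrix}J&0\\-\sigma\rho^Me_de_1^T&B\end{pmatrix}.
\]
These matrices are within $\eps$ of each other and close to $J_m\oplus J_d$. Both have the $m$-fold eigenvalue $0$, with neighbors at distance $\rho\ge g$. Their chains are $\binom I0$ and $\binom IY$, where $Y$ has columns $y_j=\sigma B^{M-j}e_d$. Indeed, $By_1=\sigma\rho^Me_d$ and $By_j=y_{j-1}$ for $j\ge2$. As $\|Y\|\lesssim\sigma$, both give triples in $\cC(g)$ after normalization.

The $i$th entry of $B^le_d$ is a constant multiple of $\rho^{l+i-d}$. For $l\ge d-1$, the first entry is the complete symmetric polynomial of degree $l-d+1$ in the eigenvalues. By the Gaussian binomial formula, it equals
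\[
\rho^{l-d+1}\prod_{j=1}^{d-1}\frac{1-\zeta^{l-d+1+j}}{1-\zeta^j}.
\]
For $l=M-k$, all exponents of $\zeta$ lie between $1$ and $M-1$, so the product is nonzero. Hence
\[
\|y_k\|\asymp\sigma\rho^{M-k-d+1}=c'D_k,\qquad\|y_j\|\lesssim\|y_k\|\quad(j<k).
\]
The normalizing factor~\eqref{eq:T} is $I+O(\sigma^2)$. So, for small $c'$, the last $d$ entries of the $k$th normalized vector have norm $\gtrsim D_k$ for $\tilde A$, while they vanish for $A$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bounds, return the eigenvalue and chain of any triple in $\cC(g)$ whose matrix is within $\eps$ of $A_\eps$. Their residual with respect to $A_0$ is at most $2K\eps$, so Proposition~\ref{prop:res} applies.

For the lower bounds, note that if two instances can produce the same data, then every method errs on one of them by at least half the distance between their answers. (A randomized method does so with probability at least $\frac12$.) This applies to any two triples whose matrices are within $\eps$. In the first range of~\eqref{eq:Lambda}, use Example~\ref{ex:local} with $\eta=c'\eps/g^d$. In the second, use Example~\ref{ex:pade} with $\eta=c'\eps^{1/(2d+1)}$; its gap condition holds if $C$ is large. Together with~\eqref{eq:comp}, this bounds all the optimal errors below by a multiple of $\Lambda$, even for regular triples. Example~\ref{ex:vec} gives $E_k\gtrsim D_k$.
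\end{proof}

The restriction $d<m$ is needed. If $d\ge m$, the single matrix $\Phi\bigl(t^m(t-\eta)^m(t+\eta)^{d-m}\bigr)$, with $\eta$ a small constant, has two valid answers. Then $E_0\gtrsim1$ for all $g\le\eta$, even if $\eps=0$.

\section{Reducing to the invariant subspace}\label{sec:reduce}

In this section, we determine what is lost by passing to an $m\times m$ matrix. Assume $g>0$ and $\eps\le cg^N$. We have $\|\chi_{A_\eps}-\chi_{A_0}\|\lesssim\eps$. For any fixed $c_1\in(0,\frac12)$, we also have $|\chi_{A_0}|\ge(c_1g)^m(g/2)^d$ on the circles about $\lambda_0$ of radii $c_1g$ and $g/2$. If $c$ is small, Rouch\'e's theorem shows that $m$ eigenvalues of $A_\eps$ lie within $c_1g$ of $\lambda_0$, and that the others are at distance at least $g/2$.

A \emph{reducing method} is given only the invariant subspace of these $m$ eigenvalues and the action of $A_\eps$ on it. The first-order algorithm of~\cite{HPJ} forms its output from this information, and so does the extension to larger blocks proposed there.

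\begin{theorem}\label{thm:reduce}
Let $1\le d<m$, $0<g\le c$, and $0<\eps\le cg^{m+d}$. Among reducing methods, the optimal error in $\lambda_0$ is $\asymp\eps/g^{2d}$, and the optimal error in each $x_k$ is $\gtrsim\eps/g^{2d}$. The lower bounds hold even for regular triples.
\end{theorem}

Since $m+d\ge2d+1$, Theorem~\ref{thm:main} shows that unrestricted methods achieve $\eps/g^d$ in this range, for the eigenvalue always and for the whole chain on regular triples.

\begin{proof}
For the lower bound, we construct two inputs with the same reduction. Put $\beta=2^d(m+1)$ and, for small $h>0$,
\[
q(\tau)=\tau^m+h\tau^{m-d-1}(\tau^d+\beta).
\]
With $R=\tau^d-\beta$, we have
\begin{equation}\label{eq:first}
qR=\tau^m(R+h\tau^{d-1})-h\beta^2\tau^{m-d-1}.
\end{equation}
In the variable $w=\tau-h$, the same polynomial is $q=w^m+hq_h(w)$, where
\[
q_h(w)=(m+1)w^{m-d-1}(w^d+2^d)+O(h).
\]
Choose a monic $S(w)$ of degree $d$ so that the coefficients of $w^{m-d},\dots,w^{m-1}$ in $q_hS$ vanish. This is a $d\times d$ linear system. At $h=0$ it reduces to $S_1=\dots=S_{d-1}=0$ and $S_0=-2^d$, so it is nonsingular. For small $h$, it therefore has a solution $S=w^d-2^d+O(h)$, and
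\begin{equation}\label{eq:second}
qS=w^m\bigl(w^d-2^d+O(h)\bigr)+hL(w),\qquad\deg L\le m-d-1,\quad\|L\|\lesssim1.
\end{equation}

Substitute $\tau=t/g$ in~\eqref{eq:first} and~\eqref{eq:second}, and multiply by $g^N$. The last terms then have norm $O(hg^{2d+1})$, and we choose $h=c'\eps/g^{2d+1}$. In each equation, take the companion matrix of the left side as $A_\eps$, and that of the first term on the right as $A_0$. This gives two regular triples in $\cC(g)$, each within $\eps$ of its input, with eigenvalues $0$ and $hg=c'\eps/g^{2d}$.

For both inputs, the relevant invariant subspace is spanned by the vectors $v(t)$ at the roots of $q(t/g)$, together with their derivatives at repeated roots. The subspace and the action on it depend only on $q$. A reducing method thus receives the same data in both cases. The lower bounds follow, using~\eqref{eq:comp} for the vectors.

For the upper bound, consider any two instances with the same reduction. Their inputs have cluster polynomials $qr_1$ and $qs_1$, with a common factor $q$ of degree $m$. Their exact cluster polynomials are $(t-\lambda)^mr=qr_1+O(\eps)$ and $(t-\lambda')^ms=qs_1+O(\eps)$. Hence
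\[
(t-\lambda)^m\,rs_1-(t-\lambda')^m\,sr_1=O(\eps).
\]
By the localization above, $|\lambda-\lambda'|\le2c_1g$. If $c_1\le\frac18$, the roots of $rs_1$ are at distance at least $g/4$ from $\lambda$. For small $c_1$, Lemma~\ref{lem:poly}(i) applies with $2d$ in place of $d$ and $g/4$ in place of $g$. It gives $|\lambda-\lambda'|\lesssim\eps/g^{2d}$. So it suffices to return the eigenvalue of any instance consistent with the data.
\end{proof}

\section{Using the matrix derivatives}\label{sec:deriv}

In this section, the data are the values at $p=0$ of $A(p)$ and its first $\ell\ge1$ derivatives, and constants may also depend on $\ell$. A family $A(p)$, holomorphic for $|p|<1$, is \emph{uniformly nondegenerate} at $p_0$ if $(A(p_0),\lambda_0,X_0)$ is a regular triple in $\cC(g)$ and
\[
\sup_{|p|<1}\|A(p)-A(p_0)\|\le K,\qquad\Bigl|\partial_p\chi_{A(p)}(\lambda_0)\big|_{p=p_0}\Bigr|\ge\frac1K.
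\]
The last condition is a uniform version of the usual assumption that the eigenvalue splits like $(p-p_0)^{1/m}$. An instance consists of such a family and an unknown $p_0$ with $|p_0|\le\eps$. Optimal errors are defined as before.

\begin{theorem}\label{thm:deriv}
Let $1\le d<m$, $0<\eps\le c$, and $0\le g\le c$. For uniformly nondegenerate families with $\ell$ known derivatives, the optimal errors in $\lambda_0$ and in each $x_k$ are as follows.
\begin{itemize}
\item[(i)] If $d\le m-2$, they are $\asymp\Lambda(\eps^{\ell+1},g)$ in both ranges where this is defined.
\item[(ii)] If $d=m-1$, they are $\asymp\eps^{\ell+1}/g^d$ for $\eps\le cg^{2d+1}$, and $\asymp\eps^{1/(2d+1)}$ for $\eps\ge Cg^{2d+1}$. The last lower bound holds even if the family is affine and completely known.
\end{itemize}
\end{theorem}

\begin{proof}
For the upper bounds, return the answer of any instance consistent with the data. Let $A(p)$ and $\tilde A(p)$ be two such instances, with EPs at $p_0,p_1$ and eigenvalues $\lambda,\lambda'$. Put $\delta=|p_0-p_1|\le2\eps$ and $\eta=|\lambda-\lambda'|$. The difference of the families is bounded by $4K$ and vanishes to order $\ell+1$ at $0$. Hence $\|A(p_1)-\tilde A(p_1)\|\le4K\eps^{\ell+1}$, and
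\begin{equation}\label{eq:close}
\|A(p_0)-\tilde A(p_1)\|\lesssim\delta+\eps^{\ell+1}.
\end{equation}
By Proposition~\ref{prop:res}, the two answers differ by $O(\eps^{1/(2d+1)})$. This is the second upper bound in (ii). It also shows that $\eta$ is small, and that $\eta\le c_0g$ if $\eps\le cg^{2d+1}$.

In all remaining cases, Lemma~\ref{lem:poly}(iii) therefore applies to
\[
f=\chi_{A(p_0)}-\chi_{\tilde A(p_1)}=(p_0-p_1)\,\partial_p\chi_{A(p)}\big|_{p=p_0}+O(\delta^2+\eps^{\ell+1}).
\]
Evaluating at $\lambda'$ and using nondegeneracy, we obtain
\[
\frac{\delta}{2K}-O(\eps^{\ell+1})\le|f(\lambda')|\lesssim\eta\|f\|\lesssim\eta(\delta+\eps^{\ell+1}).
\]
Since $\eta$ is small, $\delta\lesssim\eps^{\ell+1}$. By~\eqref{eq:close}, we can now apply Proposition~\ref{prop:res} with $\eps^{\ell+1}$ in place of $\eps$. This gives the other upper bounds.

For the lower bounds, take the pair $\chi,\tilde\chi$ of Example~\ref{ex:local} or~\ref{ex:pade}, chosen as in the proof of Theorem~\ref{thm:main} but with $\eps^{\ell+1}$ in place of $\eps$. The families
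\[
A(p)=\Phi(\chi)+(p-\eps)e_Ne_1^T,\qquad
\tilde A(p)=A(p)+(p/\eps)^{\ell+1}\bigl(\Phi(\tilde\chi)-\Phi(\chi)\bigr)
\]
have the same data. At $p=\eps$, they equal $\Phi(\chi)$ and $\Phi(\tilde\chi)$, and the $p$-derivatives of their cluster polynomials are $-1$ and $-1+O(\eps^\ell)$. Each stays within $4\le K$ of its value there, so both are uniformly nondegenerate. This proves the lower bounds in (i) and the first one in (ii).

Finally, let $d=m-1$ and $\eps\ge Cg^{2d+1}$. The polynomial $H$ in Example~\ref{ex:pade} is now a constant. With $\eta=c'\eps^{1/(2d+1)}$, we get $\tilde\chi=\chi-p_1$ for a number $|p_1|\le\eps$. The single family $\Phi(\chi)+pe_Ne_1^T$ is then uniformly nondegenerate at both $0$ and $p_1$. Knowing the family does not reveal which of these two EPs is meant, and their answers differ by $\gtrsim\eta$.
\end{proof}

\section{Implementation}\label{sec:impl}

In this section, we attain the errors of Theorem~\ref{thm:main} while accessing the large matrix only through linear solves and products. Algorithm~\ref{alg} retains the whole cluster, which it finds by contour quadrature as in~\cite{SS,Polizzi}. It then fits a chain by least squares, as in~\cite{Zeng}, with a penalty that keeps the chain bounded.

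\begin{algorithm}[h]
\caption{for recovering a Jordan chain without knowing the gap}\label{alg}
\begin{algorithmic}[1]
\State Draw an $n\times N$ standard complex Gaussian matrix $\Omega$, and set $Q=\lceil C\log(n/\eps)\rceil$.
\State $W\gets Q^{-1}\sum_{z^Q=1}z(z-A_\eps)^{-1}\Omega$, and $U\gets$ an orthonormal basis for $\range W$.
\State Over $|\lambda|\le\frac12$ and $Z\in\mathbb C^{N\times m}$ with $\|z_1\|=1$, minimize
\[
\|A_\eps UZ-UZ(\lambda+J)\|_F^2+\eps^2\|Z\|_F^2 .
\]
\State Return $\lambda$ and the normalization~\eqref{eq:T} of $UZ$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}, and in exact arithmetic, Algorithm~\ref{alg} attains all the upper bounds of that theorem with probability at least $0.99$. It uses $O(\log(n/\eps))$ linear solves and $N$ products with $A_\eps$.
\end{proposition}

\begin{proof}
Write $P=P_{A_\eps}$ and $W=P_Q\Omega$. Both $(z-A_\eps)^{-1}$ and $A_\eps(z-A_\eps)^{-1}=z(z-A_\eps)^{-1}-I$ are $O(1)$ in the annulus $\bigl||z|-1\bigr|\le1/(4K)$. Their Laurent coefficients decay geometrically, so the quadrature errors $P_Q-P$ and $A_\eps(P_Q-P)$ are $O(e^{-cQ})$.

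The nonzero singular values of a projector are at least one. Hence $\sigma_{\min}(P\Omega)$ is at least the smallest singular value of an $N\times N$ Gaussian matrix. With probability at least $0.99$, we therefore have $\sigma_{\min}(P\Omega)\gtrsim1$ and $\|\Omega\|\lesssim\sqrt n$. On this event, $W$ has rank $N$, and $\Gamma=(P\Omega)^+PX_0$ is $O(1)$. The matrix $W\Gamma-PX_0=(P_Q-P)\Omega\Gamma$ and its product with $A_\eps$ are then both $O(\eps)$. Moreover, $PX_0=X_0+O(\eps)$ and
\[
A_\eps PX_0-PX_0(\lambda_0+J)=P(A_\eps-A_0)X_0=O(\eps).
\]
So $W\Gamma$, divided by the norm of its first column, gives a feasible point in line 3 with value $O(\eps^2)$. The minimizer thus has residual $O(\eps)$ and $\|Z\|\lesssim1$. Both properties survive normalization and the replacement of $A_\eps$ by $A_0$, and Proposition~\ref{prop:res} applies.
\end{proof}

After a QR factorization of $(U,A_\eps U)$, line 3 involves only matrices with at most $2N$ rows. For fixed $\lambda$, it is a Hermitian generalized eigenproblem of order $Nm$. What remains is a global search over one complex variable, whose size is independent of $n$. The proof shows that any value within a constant factor of the minimum is good enough.

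\section{Concluding remarks}

We have found how the $O(\eps)$ and $O(\eps^2)$ guarantees of~\cite{HPJ} must depend on nearby eigenvalues when these are fewer than the size of the block. For a $2\times2$ block with one neighbor and $\eps\ll g^3$, the worst-case errors of the first-order method in the eigenvalue and eigenvector are at least of order $\eps/g^2$. They can be lowered to $\eps/g$ and no further. For $\eps\gg g^3$, no method does better than $\eps^{1/3}$, with or without derivatives.

The second range of~\eqref{eq:Lambda} reflects the presence of competing answers, and prior knowledge of $\lambda_0$ at a scale finer than the gap removes them. Suppose that $|\lambda_0|\le c_0g/2$ is promised, and restrict the search to that disc. Then $\eta\le c_0g$ holds automatically in Proposition~\ref{prop:res}, whose proof no longer uses $d<m$. Examples~\ref{ex:local} and~\ref{ex:vec} do not use it either. Under this promise, $E_0\asymp\eps/g^d$ and $E_k\asymp\eps/g^d+D_k$ for every $d\ge1$, $0<g\le c$, and $\eps\le cg^{d+1}$.

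We have not located the transition between the two ranges of~\eqref{eq:Lambda} beyond a constant factor, or analyzed rounding errors. The upper bounds in Theorems~\ref{thm:reduce} and~\ref{thm:deriv} concern the information in the data, and we give no efficient algorithm for them.

\end{document}
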